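\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\def\e{\epsilon}
\def\P{{\mathcal P}}
\def\G{{\mathcal G}}
\def\CE{{\mathcal E}}
\def\ph{\varphi}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\osc}{osc}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\noindent{\bf\Large On generic determinacy of zero-sum hybrid games over exponentially long horizons, with applications to random occupational measures}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} We study a zero-sum game in which a slow state on a torus is driven by a fast stochastic game, updated every $\e$ units of time. The fast game may depend on the slow state and is assumed to satisfy a risk-sensitive ergodicity condition. The payoff is any continuous function of the random occupational measure generated in $T$ steps, where $\e T\to\infty$ and $\e\log T\to\lambda\in[0,\infty]$. Fix $\lambda$ and the initial slow state, and give one player an additional velocity control of size $|r|$. We show that, for all but countably many $r$, the values converge and each player can secure the limit with probability tending to one. Hence every closed set of measures can be either approached by the first player or avoided by the second. If the first player's control set has no isolated points, the same holds without an additional control for a residual set of slow vector fields. In these cases the limit is determined by the averaged Hamiltonian and the sign of a risk-sensitive drift. An example shows that convergence can fail in exceptional cases.

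\section{Introduction}

A hybrid system of the type considered by Gamertsfelder \cite{Gam} consists of a differential equation and a discrete-time stochastic control system that resets the parameters of this equation every $\e$ units of time. Two limits are treated separately in \cite{Gam}. Under controllability conditions, the set of random occupational measures of the fast system converges to a non-random set as the horizon grows. On a fixed time interval, the slow state is approximated by a differential inclusion as $\e\to0$.

Here we take the two limits together, and we allow two opposing players. We ask which occupational measures of the \emph{whole} system a player can enforce in $T$ steps when $\e T\to\infty$. Averaging does not answer this question. Over $T\approx e^{\lambda/\e}$ steps, rare fluctuations carry the slow state across barriers that the averaged dynamics cannot cross, and both players influence which crossings occur.

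Our main result is that such games are generically determined. We assume that the slow state lies on a torus and that the fast game satisfies the ergodicity condition (E) of Section \ref{sec:pre}. We assume nothing about the attractors or the controllability of the averaged dynamics, and the noise may be degenerate. Fix $\lambda\in[0,\infty]$ and the initial slow state, and let one player add a velocity of norm at most $|r|$ to the slow equation. For all but countably many $r$, the following statements hold.
\begin{itemize}
\item The value converges for every continuous payoff depending on the random occupational measure. The payoff need not be linear or convex.
\item Each player can secure the limit with probability tending to one. Thus every closed set of measures can be approached by Player 1 or avoided by Player 2.
\item The limit depends only on the averaged Hamiltonian and on the sign of a risk-sensitive drift. For $\lambda=0$, it depends only on the former.
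\end{itemize}
If Player 1's control set has no isolated points, these statements also hold with $r=0$ for a residual set of slow vector fields. Some exceptions are unavoidable (Example 1). We do not obtain a closed formula for the limit.

Hybrid games with finite fast state spaces were studied on a fixed time interval in \cite{AG} and \cite{BGA}. For singularly perturbed differential games, see \cite{AB} and \cite{G96}, and for deterministic long-run average control, see \cite{GMR}. Without controls, exponentially long horizons are the subject of the Freidlin--Wentzell theory \cite{FW}, which Kifer \cite{Ki} extended to fully coupled slow-fast systems. Related parabolic problems are treated in \cite{FK} and \cite{IS}. Small-noise results with one controller include \cite{DK} on escape probabilities, \cite{ABB} on selection among finitely many equilibria by an expensive control, and \cite{SD} on ergodic control. We know of no general convergence theorem for two-player games on these horizons, even with a linear payoff. The alternative for closed sets goes back to Blackwell \cite{Bl}. Vieille \cite{Vi} proved it for repeated games without a state; see \cite{FLP} for games with absorbing states.

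The proof uses neither quasipotentials nor a decomposition into attractors. We order the values of a value function on a finite grid, keep the small gaps between consecutive values, and raise the large gaps to a suitable power. The result is a Lyapunov function for a slightly stronger player at \emph{every} small $\e$. Several ingredients are known: control with a guide \cite{KS}, inf-convolution \cite{CIL}, and the use of a monotone control range with countably many exceptional values \cite{CK}. Our two-outcome rounds are close in spirit to biased tug-of-war \cite{PPS} and to the finite differences of \cite{AS}.

Section \ref{sec:pre} introduces the game. Section \ref{sec:main} states the convergence results. They rest on a comparison theorem stated in Section \ref{sec:comp} and are derived from it in Section \ref{sec:pf1}. Sections \ref{sec:constr} and \ref{sec:pf2} prove the comparison theorem.

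\section{The Hybrid Game and Preliminaries}\label{sec:pre}

Let $Z=\mathbb R^n/\mathbb Z^n$. Differences of nearby points of $Z$ are regarded as vectors in $\mathbb R^n$. A \emph{hybrid game} $\G$ has the dynamics
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot z_\e(s)&=g(z_\e(s),y(t),u(t),v(t)), && s\in[\e t,\e(t+1)),\\
y(t+1)&=f(z(t),y(t),u(t),v(t),\sigma(t)), && z(t)=z_\e(\e t),\quad t=0,1,\ldots
\end{aligned}
\end{equation}
The standing assumptions are these.
\begin{itemize}
\item $Y,U,V,S$ are compact metric spaces. We write $K=Z\times Y\times U\times V$.
\item $f:K\times S\to Y$ and $g:K\to\mathbb R^n$ are continuous, and $g$ is uniformly Lipschitz in $z$.
\item The $\sigma(t)$ are independent and have a common law with support $S$.
\end{itemize}
A system in $\mathbb R^n$ whose trajectories remain in a ball can be put in this form. Compose $f$ and $g$ with a Lipschitz retraction of a large torus onto the ball, and rescale.

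Player 1 chooses $u(t)\in U$ and Player 2 chooses $v(t)\in V$. They move simultaneously, know the current state and all past states and controls, and may randomize. All strategies are Borel. The \emph{random occupational measure} is
$$
\chi^T=\frac1T\sum_{t=0}^{T-1}\delta_{(z(t),y(t),u(t),v(t))}\in\P(K).
$$
Let $\rho$ metrize the weak$^*$ topology of $\P(K)$. Given $G\in C(\P(K))$, Player 1 minimizes and Player 2 maximizes $E[G(\chi^T)]$. The value and optimal strategies exist by backward induction and the minimax theorem.

\emph{Throughout, $\lambda\in[0,\infty]$ and $z_0\in Z$ are fixed.}

\begin{Definition}
A sequence $(\e_j,T_j)$ is a $\lambda$-sequence if
$$\e_j\to0,\qquad \e_jT_j\to\infty,\qquad \e_j\log T_j\to\lambda.$$
An admissible sequence is a $\lambda$-sequence together with initial states $(z_j,y_j)$ such that $z_j\to z_0$. We denote by $F^-(G)$ and $F^+(G)$ the infimum and the supremum of all limits of the values along admissible sequences.

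Player 1 secures $b$ if, for every $\eta>0$ and every admissible sequence, there are strategies of Player 1 for which $P\{G(\chi^{T_j})>b+\eta\}\to0$ uniformly over the strategies of Player 2. For Player 2, the event $\{G(\chi^{T_j})<b-\eta\}$ is used instead.
\end{Definition}

For a bounded random variable $\xi$ and real $\theta\ne0$, put $\CE_\theta[\xi]=\theta^{-1}\log E[e^{\theta\xi}]$. Let $\CE_0$ be the expectation, and let $\CE_{+\infty}$ and $\CE_{-\infty}$ be the essential supremum and infimum. These functionals are monotone in $\xi$ and $\theta$, commute with the addition of constants, and have the tower property under conditioning.

For $\xi\in C(U\times V\times S)$ and real $\theta$, let $\val_\theta\xi$ be the value in mixed actions of the one-step game with payoff $\CE_\theta[\xi(u,v,\sigma)]$. It exists because this payoff is a monotone function of a bilinear form. Put also
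$$
\val_{+\infty}\xi=\min_u\max_{v,\sigma}\xi,\qquad \val_{-\infty}\xi=\max_v\min_{u,\sigma}\xi .
$$
For $z\in Z$, $\ph\in C(K)$ and $\psi\in C(Y)$, define
$$
(B_{z,\ph,\theta}\psi)(y)=\val_\theta\big[\ph(z,y,u,v)+\psi(f(z,y,u,v,\sigma))\big].
$$
Write $\osc\psi=\max\psi-\min\psi$.

\begin{Definition}[condition (E)]
Condition (E) holds for $\ph$ if
$$
\lim_{T\to\infty}T^{-1}\osc\big(B^T_{z,\ph,\theta}\,0\big)=0\qquad\forall\,z\in Z,\ \ \forall\,\theta\in[-\infty,\infty].
$$
The game satisfies (E) if this is so for every $\ph\in C(K)$.
\end{Definition}

Thus, with $z$ frozen, the risk-sensitive average value is asymptotically independent of the initial fast state. For one player and $\theta=0$, this is the support function form of the weak $h$-approximation conditions of \cite{Gam}.

Condition (E) holds if $f$ is a uniform strict contraction in $y$, as in the linear example of \cite{Gam} with $\|A\|<1$. Indeed, the functions $B^T0$ then have a common Lipschitz constant when $\ph$ is Lipschitz in $y$, and such $\ph$ are dense. It also holds if $Y$ is finite and all transition probabilities are at least some $b>0$. In that case $\osc B\psi\le\osc\ph+|\theta^{-1}\log b|$ for $\theta\neq0$, and $\osc B\psi\le\osc\ph+(1-b)\osc\psi$ for $\theta=0$.

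The next lemma is a Collatz--Wielandt formula (cf.\ \cite{GG}).

\begin{Lemma}\label{lem:R}
Let (E) hold for all $\ph$ in a set $\mathcal C\subset C(K)$, and write $B=B_{z,\ph,\theta}$. Then $T^{-1}B^T0$ converges uniformly to the constant
\begin{equation}\label{eq:CW}
\mathcal R(z,\ph,\theta)=\inf_{\psi\in C(Y)}\max(B\psi-\psi)=\sup_{\psi\in C(Y)}\min(B\psi-\psi).
\end{equation}
The function $\mathcal R$ is continuous on $Z\times\mathcal C\times[-\infty,\infty]$ and nondecreasing in $\theta$.
\end{Lemma}
{\bf Proof.} The number $\val_\theta\xi$ is $1$-Lipschitz in $\xi$, and it is continuous and nondecreasing in real $\theta$. A pure action of Player 1 gives $\val_\theta\xi\le\val_{+\infty}\xi$. Suppose that Player 2 uses a measure with full support, and fix $\eta>0$. For each $u$, the event $\{\xi\ge\val_{+\infty}\xi-\eta\}$ contains a ball of fixed radius in $V\times S$, so its probability is bounded below. Hence $\val_\theta\xi\to\val_{+\infty}\xi$ as $\theta\to+\infty$. The case of $-\infty$ is symmetric. It follows that $B\psi$ is continuous in $(z,\ph,\theta,y)$.

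The operator $B$ is monotone and commutes with the addition of constants. If $B\psi\le\psi+b$, then $B^T0\le Tb+2\|\psi\|$. Conversely, if $B^T0\le Tb$, then $\psi=\min_{0\le t<T}(B^t0-tb)$ satisfies $B\psi\le\psi+b$. Therefore $T^{-1}\max B^T0$ tends to the infimum in (\ref{eq:CW}). Likewise, $T^{-1}\min B^T0$ tends to the supremum. The two coincide by (E). The first is upper semicontinuous and the second is lower semicontinuous. $\ \Box$

\begin{Lemma}\label{lem:fb}
Suppose also that $\mathcal C$ is compact, and let $\eta>0$. There are $\delta_0>0$ and a finite subset of $C(Y)$ with the following property. For $x\in Z$, $\ph\in\mathcal C$ and $\theta>-\infty$, there are $\psi$ in this subset and a mixed feedback of Player 1 such that
$$
\CE_\theta\big[\ph(z,y,u,v)+\psi(f(z,y,u,v,\sigma))-\psi(y)\big]\le\mathcal R(x,\ph,\theta)+\eta
$$
for all $y$, all $z$ with $|z-x|\le\delta_0$, and all mixed actions of Player 2. For $\theta<+\infty$, Player 2 can similarly ensure the lower bound $\mathcal R(x,\ph,\theta)-\eta$.
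\end{Lemma}
{\bf Proof.} By continuity and compactness, finitely many $\psi$ attain the extrema in (\ref{eq:CW}) within $\eta/2$ for all parameters. Choose an optimal action in $(B_{x,\ph,\theta}\psi)(y)$ as a Borel function of $y$ and of the parameters. For small $\delta_0$, replacing $x$ by $z$ changes the expression in brackets by at most $\eta/2$. $\ \Box$

\medskip
An \emph{observable} is a continuous function $\ell:K\to\mathbb R^d$. We write $\ell(t)$ for its value at step $t$. The \emph{averaged Hamiltonian} and the \emph{risk-sensitive drift} in the direction of a unit vector $\nu$ are
$$
H(z,p,q)=\mathcal R(z,p\cdot g+q\cdot\ell,0),\qquad R(z,\nu,\theta)=\mathcal R(z,\nu\cdot g,\theta).
$$
Note that $H$ is positively homogeneous in $(p,q)$.

For $r\in\mathbb R$, let $\G_r$ be the game in which $g$ is replaced by $g+a(t)$, where $|a(t)|\le|r|$. The control $a(t)$ belongs to Player 1 if $r\ge0$ and to Player 2 if $r<0$. It is not recorded in $\chi^T$. Thus $\G_0=\G$, and we write $F_r^\pm$ for the limits $F^\pm$ in $\G_r$. For the stage cost $p\cdot(g+a)+q\cdot\ell$, an extreme choice of $a$ is dominant, and it shifts $B$ by $-r|p|$. Hence, if $\G$ satisfies (E), then (E) holds in $\G_r$ for these costs, and
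\begin{equation}\label{eq:shift}
H_r=H-r|p|,\qquad R_r=R-r .
\end{equation}

\section{Convergence of the values and of the sets of random occupational measures}\label{sec:main}

\begin{Definition}
The game $\G_r$ is regular if, for every $G\in C(\P(K))$, the function $r'\mapsto F^-_{r'}(G)$ is continuous at $r$.
\end{Definition}

\begin{Theorem}\label{thm:main}
Let $\G$ satisfy (E).

\textnormal{(i)} The game $\G_r$ is regular for all $r$ outside a countable set, which may depend on $\lambda$ and $z_0$.

\textnormal{(ii)} If $\G_r$ is regular, then for every $G\in C(\P(K))$ its values converge to the same number $F_r(G)$ along all admissible sequences. Both players secure $F_r(G)$.
\end{Theorem}
{\bf Proof.} See Section \ref{sec:pf1}. $\ \Box$

\medskip
The case $\lambda=\infty$ covers the order of limits in which $T\to\infty$ first. By a diagonal argument, the lower and upper limits of the value as $T\to\infty$ then both tend to $F_r(G)$ as $\e\to0$.

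The additional control can be dispensed with. The functions $g$ allowed in (\ref{eq:sys}) form a Banach space, normed by $\max|g|$ plus the Lipschitz constant in $z$. Note that (E) depends only on $f$.

\begin{Theorem}\label{thm:res}
Let (E) hold and let $U$ have no isolated points. Then $\G$ itself is regular for a residual set of functions $g$.
\end{Theorem}
{\bf Proof.} See Section \ref{sec:pf1}. $\ \Box$

\medskip
Call a nonempty closed set $C\subset\P(K)$ \emph{approachable} if Player 1 secures $0$ for the payoff $\rho(\cdot,C)$. Call it \emph{avoidable} if Player 2 secures a positive number for this payoff. The family of approachable sets is the two-player counterpart of the limit occupational measures set.

\begin{Corollary}\label{cor:sets}
Let $\G$ satisfy (E) and let $\G_r$ be regular. Then every nonempty closed subset of $\P(K)$ is either approachable or avoidable in $\G_r$, and
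$$
F_r(G)=\min_{C\ \rm approachable}\ \max_{\mu\in C}G(\mu)\qquad\forall\,G\in C(\P(K)).
$$
\end{Corollary}
{\bf Proof.} The alternative is Theorem \ref{thm:main}(ii) for $G=\rho(\cdot,C)$. If $C$ is approachable, then $F_r(G)\le\max_CG$. The set $\{G\le F_r(G)\}$ is approachable, because each of its neighbourhoods contains $\{G\le F_r(G)+\eta\}$ for some $\eta>0$. $\ \Box$

\medskip
With one player, we obtain for the whole hybrid system the type of convergence established for the fast system in \cite[Section 4]{Gam}.

\begin{Corollary}\label{cor:one}
Let $\G$ satisfy (E), let $V$ be a single point, and let $\G_r$ be regular with $r\ge0$. There is a nonempty compact set $\Gamma\subset\P(K)$ such that, along every admissible sequence,
$$
\sup_\pi E[\rho(\chi^T,\Gamma)]\to0,\qquad \sup_{\mu\in\Gamma}\inf_\pi E[\rho(\chi^T,\mu)]\to0,
$$
where $\pi$ runs over the strategies of Player 1.
\end{Corollary}
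{\bf Proof.} Put $b(\mu)=F_r(\rho(\cdot,\mu))$ and $\Gamma=\{b=0\}$. The values defining $b$ are $1$-Lipschitz in $\mu$, so they converge uniformly. This gives the compactness of $\Gamma$ and the second limit. If $\mu\notin\Gamma$, then Player 2, who has no choices, secures $b(\mu)>0$. Hence $P\{\rho(\chi^T,\mu)<b(\mu)/2\}\to0$ uniformly in $\pi$. Finitely many of these balls cover any compact set disjoint from $\Gamma$. Therefore $\Gamma\ne\emptyset$ and the first limit holds. $\ \Box$

\medskip
{\bf Example 1.} Convergence can fail for smooth data. Let $n=2$, $Y=[-1,1]$ and $z_0=(0,1/4)$, with no controls and no noise. Take
$$
g=(1,\ y\sin2\pi z_2),\qquad f=\sum_{i\ge1}(-1)^i2^{-i^2}\cos(2^{i+1}\pi z_1).
$$
Condition (E) holds, since $f$ does not depend on $y$. The derivative of $\log\tan\pi z_2$ is $2\pi y$. For $\e=2^{-k}$, the sequence $y(t)$, $t\ge1$, has period $2^k$ and mean $\sum_{i\ge k}(-1)^i2^{-i^2}$. This mean has sign $(-1)^k$ and modulus at least $2^{-k^2-1}$. If $\lambda>0$, then $\e T2^{-k^2}\to\infty$. So the time average of $\cos2\pi z_2$ tends to $-1$ along even $k$ and to $1$ along odd $k$.

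\section{Comparison of two hybrid games}\label{sec:comp}

Let $\G^1,\G^2$ be hybrid games on the same torus, with observables $\ell^1,\ell^2$ taking values in $\mathbb R^d$. All their other data may differ. Given a $1$-Lipschitz function $G_0$ on $\mathbb R^d$, we use the payoff $G_0(\int\ell^i\,d\chi^T)$ in $\G^i$.

\begin{Theorem}\label{thm:comp}
For $i=1,2$, let (E) hold in $\G^i$ for all costs $p\cdot g^i+q\cdot\ell^i$. Suppose that, for some $c>0$ and $\beta\ge0$,
\begin{equation}\label{eq:C1}
H^2(z,p,q)\le H^1(z,p,q)-3c|p|+\beta|q|\qquad\forall\,z,p,q.
\end{equation}
If $\lambda>0$, suppose also that, for all $z,\nu$ and $\theta\in[-\infty,\infty]$,
\begin{equation}\label{eq:C2}
R^1(z,\nu,\theta)\le c\quad\Longrightarrow\quad R^2(z,\nu,\theta)\le-c.
\end{equation}
Then Player 1 secures $F^-+\beta$ in $\G^2$, where $F^-$ is the lower limit of the values of $\G^1$.
\end{Theorem}
{\bf Proof.} See Sections \ref{sec:constr} and \ref{sec:pf2}. $\ \Box$

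\medskip
Thus a bound in expectation along \emph{one} sequence becomes a bound in probability along \emph{all} sequences.

\begin{Corollary}\label{cor:inv}
Let $\G^1,\G^2$ satisfy (E), let $H^1=H^2$, and let $\G_r^1$ be regular. If $\lambda>0$, assume also that $R^1-r$ and $R^2-r$ have the same sign everywhere. Then, for each $G_0$, both players in $\G^2_r$ secure the limit value of $\G^1_r$.
\end{Corollary}
{\bf Proof.} For $r'<r$, apply Theorem \ref{thm:comp} to $\G^1_{r'}$ and $\G^2_r$. Condition (\ref{eq:C1}) holds with $\beta=0$ if $3c\le r-r'$. If $\lambda>0$, then $R^2-r$ is negative on the compact set $\{R^1\le(r+r')/2\}$, so (\ref{eq:C2}) holds for small $c$. Let $r'\uparrow r$. For Player 2, interchange the players as in Section \ref{sec:pf1}. $\ \Box$

\medskip
{\bf Example 2.} For $\lambda>0$, the Hamiltonian alone need not determine the limit. Let $n=1$, let $U,V$ be single points, and let $f=\sigma$, where $\sigma=\pm1$ with equal probabilities. Take $g=\sin4\pi z+by$ and $0<r<1$, and let the payoff be the average of $\ell=\sin2\pi z$. Then $H$ does not depend on $b$. We exclude countably many $r$, so that all limits below exist.

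If $b=0$, a trajectory starting at $z_0=1/4$ stays in $[1/8,3/8]$, so the limit value is at least $1/\sqrt2$. Now let $b=3$ and $\lambda>\log2$, and let $F(z_0)$ denote the limit value. With probability tending to one, a run of $\lceil1/\e\rceil$ values $\sigma=1$ occurs within $o(T)$ steps and carries $z$ round the circle. Hence $F(1/4)\le F(3/4)$. The shift by $1/2$ preserves the dynamics and reverses the sign of $\ell$, so the control $a=0$ gives $F(1/4)+F(3/4)\le0$. Therefore $F(1/4)\le0$.

The case $b=0$, $z_0=0$ shows that the set $\Gamma$ in Corollary \ref{cor:one} need not be convex. The slow state can be held near $1/4$ or near $3/4$, but it cannot visit both.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:res}}\label{sec:pf1}

By the Stone--Weierstrass theorem, the payoffs $G_0(\int\ell\,d\chi)$ with $G_0$ $1$-Lipschitz are dense in $C(\P(K))$. Fix a countable dense family $\mathcal D$ of them.

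\medskip\noindent
{\bf Proof of Theorem \ref{thm:main}.} Let $r<r'$. By (\ref{eq:shift}), Theorem \ref{thm:comp} applies to $\G_r$ and $\G_{r'}$ with $3c=r'-r$ and $\beta=0$. So Player 1 secures $F_r^-(G)$ in $\G_{r'}$. This holds for $G\in\mathcal D$ and, by uniform approximation, for all $G$.

Interchanging the players replaces $B_{z,\ph,\theta}\psi$ by $-B_{z,-\ph,-\theta}(-\psi)$, so it preserves (E). It also replaces $r$ by $-r$ and $G$ by $-G$. Hence Player 2 secures $F^+_{r'}(G)$ in $\G_r$. Since $G$ is bounded,
\begin{equation}\label{eq:mono}
F^-_{r'}(G)\le F^+_{r'}(G)\le F^-_r(G)\qquad\forall\,r<r'.
\end{equation}
The monotone functions $r\mapsto F^-_r(G)$, $G\in\mathcal D$, have countably many discontinuities in total. As $F_r^-(G)$ is $1$-Lipschitz in $G$, the game $\G_r$ is regular for every other $r$. This proves (i).

Let $\G_r$ be regular. In this game Player 1 secures $F^-_{r''}(G)$ for every $r''<r$, and Player 2 secures $F^+_{r'}(G)\ge F^-_{r'}(G)$ for every $r'>r$. By continuity, both secure $F^-_r(G)$. This proves (ii). $\ \Box$

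\medskip\noindent
{\bf Proof of Theorem \ref{thm:res}.} Fix $G\in\mathcal D$ and its observable. Write $(g,r)$ for the game $\G_r$ with the field $g$, and $F(g,r)$ for its lower limit value. Put
$$
\Omega(g)=\inf_{r>0}\big(F(g,-r)-F(g,r)\big).
$$
It suffices to show that $\{\Omega<\eta\}$ is open and dense for each $\eta>0$.

If $\max|g'-g|<r'-r$, Theorem \ref{thm:comp} gives $F(g',r')\le F(g,r)$. So $\max|g'-g|<r/2$ implies $\Omega(g')\le F(g,-r)-F(g,r)$. This proves openness.

Given $g$, take an arbitrarily small $r>0$ for which $(g,r)$ is regular. Choose $c>0$ with $F(g,r-5c)-F(g,r+5c)<\eta/2$. For each $\delta>0$, there is a continuous map $a$ from $U$ to the unit ball that takes every $\delta$-ball of $U$ onto a $\delta$-dense set. Indeed, since $U$ has no isolated points, one can prescribe $a$ at finitely many distinct points and extend it by Tietze's theorem. Put $g'=g+ra(u)$, which is within $r$ of $g$ in norm. As $\delta\to0$, uniformly in all arguments,
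$$
0\le H_{g'}-H_g+r|p|\le o(1)(|p|+|q|),\qquad 0\le R_{g'}-R_g+r\le o(1).
$$
The lower bounds follow from $|a|\le1$. For the upper bounds, take $|p|+|q|=1$ and use finitely many functions $\psi$ in (\ref{eq:CW}). In each one-step game, Player 1 can replace $u$ by a $\delta$-close $u'$ with $p\cdot a(u')\le-(1-\delta)|p|$. The other terms change by $o(1)$.

For small $\delta$, Theorem \ref{thm:comp} now gives
$$F(g',-c)\le F(g,r-5c)+\eta/2,\qquad F(g,r+5c)\le F(g',c).$$
Hence $\Omega(g')<\eta$. $\ \Box$

\section{Construction of strategies by a change of exponential scale}\label{sec:constr}

From now on the assumptions of Theorem \ref{thm:comp} are in force, and $M\ge1$ is a bound for $|g^i|$ and $|(1,\ell^i)|$, $i=1,2$.

Let $h>0$ be small and put $\omega=h^{7/6}$. A \emph{round} with direction $\nu$ and shift $h'$, started at time $0$, ends at the first time $\tau$ at which one of the following occurs:
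\begin{itemize}
\item $\nu\cdot(z(\tau)-z(0))\ge h+h'$ (the outcome is \emph{up});
\item $\nu\cdot(z(\tau)-z(0))\le-h+h'$ (the outcome is \emph{down});
\item $\tau=\lfloor h^{2/3}/(2M\e)\rfloor$.
\end{itemize}
The slow state moves by at most $h^{2/3}/2$ during a round, and $\e\tau\le1$.

The next lemma is a gambler's ruin estimate. It shows that the value of $\theta$ at which $R$ changes sign plays the role of the Lundberg exponent.

\begin{Lemma}\label{lem:odds}
There are $\gamma,\kappa_0>0$ such that the following holds for all small $h$, all $\e<\e_0(h)$, all $x,\nu$, and all initial states with $|z(0)-x|\le\kappa_0$.

\textnormal{(a)} If $\theta_*<+\infty$ and $R^1(x,\nu,\theta_*)\ge c$, then in a round of $\G^1$ with shift $3h^3$, Player 2 can ensure that
$$P\{\text{not up}\}\le e^{(h\theta_*+h^2/2)/\e}\,P\{\text{up}\}.$$

\textnormal{(b)} If $\theta_*>-\infty$ and $R^2(x,\nu,\theta_*)\le-c$, then in a round of $\G^2$ with shift $-2\omega$, Player 1 can ensure that
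$$P\{\text{not down}\}\le e^{-(h\theta_*+\gamma h)/\e}\,P\{\text{down}\}.$$
\end{Lemma}
{\bf Proof.} By uniform continuity, there are $L,\gamma,\kappa_0>0$ with the following property. The functions $R^1,R^2$ change by at most $c/2$ when $z$ moves by at most $\kappa_0$ and $\theta$ either moves by at most $2\gamma$ or stays in one of $[-\infty,-L]$, $[L,\infty]$.

For real $\theta$, put $I(b)=\int_0^be^{\theta s/\e}ds$. This function is increasing, and $E[I(\e\xi)]$ has the sign of $\CE_\theta[\xi]$. If $|b_\pm-h|\le h''\le h/2$, then comparing the integrands at $sb_+$ and $-(1-s)b_-$ for $s\in[0,1]$ gives
\begin{equation}\label{eq:ratio}
\tfrac13e^{(\theta h-|\theta|h'')/\e}\le\frac{I(b_+)}{-I(-b_-)}\le3e^{(\theta h+|\theta|h'')/\e}.
\end{equation}

(a) Put $\theta=-\infty$ if $\theta_*<-L$, and $\theta=\min(\theta_*,L)$ otherwise. Then $\theta\le\theta_*$ and $R^1(z(0),\nu,\theta)\ge c/2$. Player 2 uses Lemma \ref{lem:fb} at $z(0)$, with $\ph=\nu\cdot g^1$ and accuracy $c/6$. For small $h$ and $\e$, the increments of
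$$
\xi_t=\e^{-1}\nu\cdot(z(t)-z(0))+\psi(y(t))-\psi(y(0))-ct/4
$$
have nonnegative conditional $\CE_\theta$ throughout the round. Hence $\CE_\theta[\xi_\tau]\ge0$.

If the outcome is up, then $\e\xi_\tau\le h+4h^3$. Otherwise $\e\xi_\tau\le-h+4h^3$; when time runs out, this follows from $ch^{2/3}/(8M)>3h$. If $\theta=-\infty$, the outcome is therefore up almost surely. If $\theta$ is real, (\ref{eq:ratio}) gives
$$P\{\text{not up}\}\le3e^{(\theta h+4Lh^3)/\e}P\{\text{up}\},$$
which implies (a).

(b) Put $\theta=+\infty$ if $\theta_*>L$, and $\theta=\max(\theta_*+2\gamma,-L)$ otherwise. Then $R^2(z(0),\nu,\theta)\le-c/2$. Player 1 uses Lemma \ref{lem:fb}. Define $\xi_t$ with $+ct/4$ in place of $-ct/4$, so that $\CE_\theta[\xi_\tau]\le0$. We have $\e\xi_\tau\ge-h-3\omega$ if the outcome is down, and $\e\xi_\tau\ge h-3\omega$ otherwise. If $\theta=+\infty$, the outcome is down almost surely. Otherwise (\ref{eq:ratio}) gives
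$$P\{\text{not down}\}\le3e^{(-\theta h+3(L+2\gamma)\omega)/\e}P\{\text{down}\}.$$
This implies (b), because $\theta\ge\theta_*+2\gamma$ and $\omega=o(h)$. $\ \Box$

\medskip
For a finite $\delta$-net $X\subset Z$, let $[z]$ denote a Borel choice of a point of $X$ nearest to $z$.

\begin{Proposition}\label{prop:transfer}
For every $\eta\in(0,1)$, there are $\kappa,\delta>0$ with the following property.

Let $X$ be a finite $\delta$-net, let $(\e_j,T_j)$ be a $\lambda$-sequence, and let $\Psi_j:X\to\mathbb R$ converge to $\Psi$. Put $\Phi_j=\e_jT_j\Psi_j$. Let $X_*=\{\Psi\le b\}$ be nonempty, let $A\subset X_*$, and let $|q_0|\le5M$, $|q|\le1$. Suppose that, for each $x\in A$ and all large $j$, there are an initial state with $|z(0)-x|\le\delta$ and a strategy of Player 1 in $\G^1$, with $\e=\e_j$, such that
\begin{equation}\label{eq:DP}
E\Big[\Phi_j([z(\tau)])+\e_j\sum_{t<\tau}\big(q_0+q\cdot\ell^1(t)\big)\Big]\le\Phi_j(x)
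\end{equation}
for all strategies of Player 2 and all stopping times $\tau\le1/\e_j$.

Let $s_0,\zeta\in(0,1)$, and let $(\e,T)$ run through any $\lambda$-sequence. From each initial state of $\G^2$ with $z(0)$ within $\kappa$ of $X_*$, Player 1 has a strategy, a stopping time $\tau\le2s_0T$ and a point $x_\tau\in X$, determined at time $\tau$, such that:

\textnormal{(i)} $x_\tau\in X_*$ and $|z(\tau)-x_\tau|\le\kappa$;

\textnormal{(ii)} $\tau\ge s_0T$ or $x_\tau\notin A$;

\textnormal{(iii)} $\sum_{t<\tau}(q_0+q\cdot\ell^2(t))\le(\beta+6\eta)\tau+\zeta T$.

These hold with probability tending to one, uniformly over the initial states and the strategies of Player 2.
\end{Proposition}
{\bf Proof.} The proof has six parts.

\medskip\noindent
\textbf{Part I: Choice of constants.} By (\ref{eq:C1}) and the continuity and homogeneity of $H^2$, there is $\kappa\le\min(\kappa_0,1/8)$ such that
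\begin{equation}\label{eq:HH}
H^2(z,p,q)\le H^1(x,p,q)+\beta+\eta\qquad\text{if }|z-x|\le\kappa,\ |q|\le1,\ p\in\mathbb R^n.
\end{equation}
Choose $h$ so small that Lemma \ref{lem:odds} applies, $3h<\gamma$, $8h^{1/6}\le\kappa$, and $R^1(x,\nu,0)\le R^1(x,\nu,-h)+c$ for all $x,\nu$. Put $\Lambda=26M/(\kappa\omega)$.

Let $\delta_0$ be given by Lemma \ref{lem:fb}, with accuracy $\eta$, for the costs $p\cdot g^i+q\cdot\ell^i$ with $|p|\le\Lambda$, $|q|\le1$, $i=1,2$. Choose $h_1\in(0,1)$ and then $\delta\le h^3$ so that
\begin{equation}\label{eq:h1}
Mh_1+2\delta\le\min(\kappa/2,\delta_0),\qquad 2\Lambda\delta+\Lambda(Mh_1+2\delta)^2\le\eta h_1.
\end{equation}

\medskip\noindent
\textbf{Part II: Exponents of the gaps.} Passing to a subsequence, list $X_*=\{x^0,\dots,x^N\}$ in an order along which every $\Phi_j$ is nondecreasing. Give $x^l$ the \emph{rank} $l$, and give all points outside $X_*$ the rank $N+1$. Take $b'>0$ such that $\Psi\ge b+2b'$ outside $X_*$. Define the gaps
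$$
d_{j,l}=\Phi_j(x^l)-\Phi_j(x^{l-1})\quad(1\le l\le N),\qquad d_{j,N+1}=b'\e_jT_j .
$$
For large $j$, we have $\Phi_j\ge\Phi_j(x^N)+d_{j,N+1}$ outside $X_*$. Passing to a further subsequence, assume that $d_{j,l}\to d_l\in[0,\infty]$. Note that $d_{N+1}=\infty$.

For $x\in A$ and a unit vector $\nu$, put
$$
X^\pm=\{x'\in X:\ |x'-x|\le h^{2/3},\ \ \nu\cdot(x'-x)\ge\pm h\}.
$$
Then $x\in X^-$ and $[x+2h\nu]\in X^+$. Let $k$ be the rank of $x$, and let $k^\pm$ be the least rank in $X^\pm$, so that $k^-\le k$. Call $(x,\nu)$ \emph{steep} if $\sum_{k<l\le k^+}d_l>7M$. Put
$$
\Theta(x,\nu)=\sup\{\theta\in[-\infty,\infty]:R^1(x,\nu,\theta)\le c\},\qquad\sup\emptyset=-\infty .
$$
By continuity, $R^1(x,\nu,\Theta)\ge c$ if $\Theta<+\infty$, and $R^1(x,\nu,\Theta)\le c$ if $\Theta>-\infty$.

For $\alpha\in\mathbb R^{N+1}$, write $\alpha_+=\max_{k<l\le k^+}\alpha_l$ and $\alpha_-=\max_{k^-<l\le k}\alpha_l$, an empty maximum being $0$. Let $\mathcal A$ be the set of all $\alpha$ such that $0\le\alpha_l\le\alpha_{N+1}$ for all $l$, $\alpha_l=0$ whenever $d_l<\infty$, and
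\begin{equation}\label{eq:safe}
\alpha_+\le\alpha_-+h\Theta(x,\nu)+h^2\qquad\text{for all steep }(x,\nu).
\end{equation}
Consider the vector with $\alpha_{N+1}=\e_j\log T_j$, with $\alpha_l=\e_j\log d_{j,l}$ if $l\le N$ and $d_l=\infty$, and with all other entries zero. We claim that it lies in $\mathcal A$ for large $j$.

All gaps are $O(\e_jT_j)$, so only (\ref{eq:safe}) needs proof, and only when $\Theta<+\infty$. Apply (\ref{eq:DP}) to a round in which Player 2 follows Lemma \ref{lem:odds}(a) with $\theta_*=\Theta$. Since $\delta\le h^3$, the point $[z(\tau)]$ always lies in $X^-$, and it lies in $X^+$ if the outcome is up. Let $D_+$ and $D_-$ be the sums of $d_{j,l}$ over $k<l\le k^+$ and $k^-<l\le k$, respectively. The running cost of the round has modulus at most $6M$. Therefore
$$
P\{\text{up}\}\,(D_+-6M)\le P\{\text{not up}\}\,(D_-+6M),
$$
and hence
$$
D_+-6M\le e^{(h\Theta+h^2/2)/\e_j}(D_-+6M).
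$$
For a steep pair and large $j$, we have $D_+-6M\ge D_+/7\ge e^{(\alpha_+-o(1))/\e_j}$. Also $D_-+6M\le e^{(\alpha_-+o(1))/\e_j}$. These estimates are uniform, because there are finitely many triples $(k^-,k,k^+)$. The claim follows. In particular, $\Theta>-\infty$ for steep pairs.

For each triple, (\ref{eq:safe}) amounts to one inequality, with $\Theta$ replaced by its infimum over the corresponding pairs. Thus $\mathcal A$ is a finite union of closed polyhedra. Its projection on the last coordinate is a finite union of closed intervals. By the claim, this projection contains $\lambda$ if $\lambda<\infty$, and all large numbers if $\lambda=\infty$.

Now let $(\e,T)$ be a sufficiently late term of the second $\lambda$-sequence. Choose $\alpha\in\mathcal A$ with $\alpha_{N+1}=\lambda$ if $\lambda<\infty$, and with $\alpha_{N+1}=\e\log T$ otherwise. Put $\theta_*=\Theta(x,\nu)$ if $\lambda>0$, and $\theta_*=0$ if $\lambda=0$. For every steep pair,
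\begin{equation}\label{eq:safe2}
R^2(x,\nu,\theta_*)\le-c,\qquad \alpha_+\le\alpha_-+h\theta_*+h^2 .
\end{equation}
For $\lambda>0$, this follows from (\ref{eq:C2}) and (\ref{eq:safe}). For $\lambda=0$, we have $\alpha=0$, so (\ref{eq:safe}) gives $\Theta\ge-h$. Then $R^1(x,\nu,0)\le2c$, and (\ref{eq:C1}) with $p=\nu$, $q=0$ gives (\ref{eq:safe2}).

\medskip\noindent
\textbf{Part III: The Lyapunov function.} Define new gaps by
$$
d'_l=\min(d_l,\Lambda)\,e^{(\alpha_l-h^2)^+/\e}\quad(l\le N),\qquad d'_{N+1}=e^{(\alpha_{N+1}+h^2)/\e}.
$$
For small $\e$,
\begin{equation}\label{eq:gaps}
d_l<\Lambda\ \Longrightarrow\ d_l'=d_l,\qquad\quad d_l\ge\Lambda\ \Longrightarrow\ d'_l\ge\Lambda .
\end{equation}
For $x$ of rank $k$, put $\Phi'(x)=\sum_{l\le k}d'_l$. Define
$$
\mathcal L(z)=\min\{\Phi'(x)+\Lambda|z-x|^2:\ x\in X,\ |z-x|\le\kappa\},
$$
and call a minimizer, chosen by a fixed rule, the \emph{guide} of $z$. Put $C_\e=\Phi'(x^N)+\Lambda$. Since $\e\log T-\alpha_{N+1}\to0$ and $\e T\to\infty$,
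\begin{equation}\label{eq:size}
C_\e=o(\e T),\qquad\Phi'\ge T\ \text{ outside }X_* .
\end{equation}
Also $\mathcal L\ge0$ everywhere, and $\mathcal L\le C_\e$ within distance $\kappa$ of $X_*$.

Player 1 acts in successive \emph{moves}, each lasting at most $1/\e$ steps. Before each move, Player 1 computes the guide $x$ of the current slow state $z$. If $x\notin A$ or $t\ge s_0T$, the procedure stops with $\tau=t$ and $x_\tau=x$. Otherwise a move is made. In Parts IV and V we choose it so that, with $\tilde z$ denoting the slow state at its end,
\begin{equation}\label{eq:move}
E\Big[\mathcal L(\tilde z)+\e\sum\big(q_0+q\cdot\ell^2(t)-\beta-6\eta\big)\Big]\le\mathcal L(z).
\end{equation}
Here the sum is over the move, and the expectation is conditional on the past.

\medskip\noindent
\textbf{Part IV: The move when $|z-x|>\kappa/2$.} Play a round with direction $\nu=(z-x)/|z-x|$ and shift $-2\omega$. If $(x,\nu)$ is steep, Player 1 follows Lemma \ref{lem:odds}(b), which applies by (\ref{eq:safe2}). Otherwise any control is used. Let $\tilde x$ be a point of least rank in $X^-$ if the outcome is down, and in $X^+$ if it is not.

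In both cases $\xi=(\tilde z-\tilde x)-(z-x)$ satisfies $\nu\cdot\xi\le-\omega$ and $|\xi|\le2h^{2/3}$. Hence
$$
|\tilde z-\tilde x|^2\le|z-x|^2-\kappa\omega+4h^{4/3}\le|z-x|^2-\kappa\omega/2 .
$$
So $\tilde x$ is allowed in the minimum defining $\mathcal L(\tilde z)$, and the quadratic term falls by at least $13M$. The running cost is at most $6M$. It remains to show that $E[\Phi'(\tilde x)]-\Phi'(x)\le7M$.

If the pair is not steep, this follows from (\ref{eq:gaps}). If it is steep, let $D'_\pm$ be defined like $D_\pm$, using the new gaps, and put $Q=e^{-(h\theta_*+\gamma h)/\e}$. Then
$$
E[\Phi'(\tilde x)]-\Phi'(x)\le P\{\text{down}\}\,(QD'_+-D'_-).
$$
By (\ref{eq:safe2}) and $3h<\gamma$, for small $\e$,
$$
QD'_+\le(N+1)\Lambda\,e^{(\alpha_-+2h^2-\gamma h)/\e}\le e^{(\alpha_--h^2)/\e}.
$$
(If $\theta_*=+\infty$, then $Q=0$.) The last expression is at most $D'_-$ if $\alpha_->0$, and at most $1$ if $\alpha_-=0$. This proves (\ref{eq:move}).

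\medskip\noindent
\textbf{Part V: The move when $|z-x|\le\kappa/2$.} Put $p=2\Lambda(z-x)$, so that $|p|\le\Lambda$. For $x'\in X$ with $|x'-x|\le\kappa/2$, minimality of the guide gives
$$
\Phi'(x')-\Phi'(x)\ge\Lambda\big(|z-x|^2-|z-x'|^2\big)=p\cdot(x'-x)-\Lambda|x'-x|^2 .
$$
The right-hand side has modulus less than $\Lambda$. We deduce that
\begin{equation}\label{eq:sub}
\liminf_j\big(\Phi_j(x')-\Phi_j(x)\big)\ge p\cdot(x'-x)-\Lambda|x'-x|^2 .
\end{equation}
Indeed, if all $d_l$ between the ranks of $x$ and $x'$ are less than $\Lambda$, the left-hand side equals $\Phi'(x')-\Phi'(x)$ by (\ref{eq:gaps}). Otherwise $x'$ must have the higher rank, again by (\ref{eq:gaps}), and the left-hand side is at least $\Lambda$.

Apply (\ref{eq:DP}) with $\tau=\lfloor h_1/\e_j\rfloor$. Let Player 2 use Lemma \ref{lem:fb} at $x$, with $\theta=0$ and the cost $p\cdot g^1+q\cdot\ell^1$. Summation over the steps gives
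$$
E\Big[p\cdot(z(\tau)-z(0))+\e_j\sum_{t<\tau}q\cdot\ell^1(t)\Big]\ge h_1\big(H^1(x,p,q)-\eta\big)-o(1).
$$
The vector $[z(\tau)]-x$ is within $2\delta$ of $z(\tau)-z(0)$. Combining (\ref{eq:DP}), (\ref{eq:sub}) and (\ref{eq:h1}), and letting $j\to\infty$, we obtain $q_0+H^1(x,p,q)\le2\eta$. By (\ref{eq:HH}),
$$
q_0+H^2(z,p,q)\le\beta+3\eta .
$$

In $\G^2$, Player 1 now uses Lemma \ref{lem:fb} at $z$ for $\lfloor h_1/\e\rfloor$ steps, with $\theta=0$ and the cost $p\cdot g^2+q\cdot\ell^2$. This yields
$$
E\Big[p\cdot(\tilde z-z)+\e\sum\big(q_0+q\cdot\ell^2(t)\big)\Big]\le h_1(\beta+4\eta)+O(\e).
$$
By (\ref{eq:h1}), we have $|\tilde z-x|\le\kappa$ and $\mathcal L(\tilde z)\le\mathcal L(z)+p\cdot(\tilde z-z)+\eta h_1$. So (\ref{eq:move}) holds for small $\e$.

\medskip\noindent
\textbf{Part VI: Estimates in probability.} By construction, $\tau\le s_0T+1/\e\le2s_0T$, $|z(\tau)-x_\tau|\le\kappa$, and (ii) holds. Summing (\ref{eq:move}) and using (\ref{eq:size}), we get
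$$
T\,P\{x_\tau\notin X_*\}\le E[\mathcal L(z(\tau))]\le C_\e+O(\e T).
$$
This proves (i).

Choose integers $n_\e\to\infty$ with $n_\e C_\e=o(\e T)$. For $i=0,\dots,n_\e$, let $\tau_i$ be the first starting time of a move that is at least $iT/n_\e$, or $\tau$ if there is none. Let $S_i$ be the sum of $q_0+q\cdot\ell^2(t)-\beta-6\eta$ over $\tau_i\le t<\tau_{i+1}$. Then $|S_i|=O(T/n_\e)$. By (\ref{eq:move}), the conditional mean of $S_i$ at time $\tau_i$ is at most $C_\e/\e$. These means add up to at most $n_\e C_\e/\e=o(T)$. The conditionally centred $S_i$ are martingale differences, so their sum has variance $O(T^2/n_\e)$. Chebyshev's inequality gives (iii). $\ \Box$

\section{Proof of Theorem \ref{thm:comp}}\label{sec:pf2}

We linearize the payoff on short fractions of the horizon and apply Proposition \ref{prop:transfer} to each of them.

Fix $\eta\in(0,1/(4M))$. Take $\kappa,\delta$ from the proposition and a finite $\delta$-net $X$ containing $z_0$. Choose an admissible sequence $(\e_j,T_j,z_j,y_j)$ along which the values of $\G^1$ tend to a limit not exceeding $F^-+\eta$.

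\medskip\noindent
\textbf{Part I: Value functions.} Let $w=(s,m)$ range over the strip $[0,1]\times\mathbb R^d$. If $sT_j$ is an integer, let $J_j(w,z,y)$ be the value of $\G^1$ started at $(z,y)$, with $(1-s)T_j$ steps and the payoff
$$G_0\Big(m+T_j^{-1}\sum_t\ell^1(t)\Big).$$
Interpolate linearly in $s$. The function $J_j$ is continuous and $1$-Lipschitz in $m$. It is $M$-Lipschitz in $s$, since one more step changes the payoff by at most $M/T_j$. Hence it is $2M$-Lipschitz in $w$.

Let $J_{j,x}(w)$ be the minimum of $J_j(w,z,y)$ over $|z-x|\le\delta$ and $y\in Y$. Along a subsequence, $J_{j,x}\to J_x$ locally uniformly for every $x\in X$. We have $J_x(1,m)=G_0(m)$ and $J_{z_0}(0)\le F^-+\eta$. Define
$$
\hat J_x(w)=\min_{w'}\Big\{J_x(w')+\frac{|w-w'|^2}{2\eta}\Big\},
$$
the minimum being over the strip. If $\bar w$ is a minimizer, then $(w-\bar w)/\eta$ has norm at most $2M$, and its $m$-component has norm at most $1$. The function $\hat J_x$ is $2M$-Lipschitz, and
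\begin{equation}\label{eq:env}
J_x-2M^2\eta\le\hat J_x\le J_x .
\end{equation}

\medskip\noindent
\textbf{Part II: Linearization.} Put $s_0=\eta^2/(4M^2)$ and $\zeta=\eta s_0/(8M)$. Let $W_0$ be a finite $\zeta$-net of
$$W=\{(s,m):\ 0\le s\le1-4M\eta,\ |m|\le M\}.$$
Fix $(x_0,w)\in X\times W_0$, and let $\bar w$ be a minimizer for $\hat J_{x_0}(w)$. Put $\hat q=(w-\bar w)/\eta$ and
$$
\Pi(w')=\frac{|w'-w|^2+|w'-\bar w|^2}{2\eta},\qquad\Psi_j(x)=\min_{w'}\{J_{j,x}(w')+\Pi(w')\}.
$$
Here the minimum is over points of the strip whose first coordinate is a multiple of $1/T_j$. The minimizers $w_{j,x}$ are bounded. There are finitely many triples $(x_0,w,x)$, so we may assume that $w_{j,x}\to w_x$ for all of them. Then
$$\Psi_j(x)\to\Psi(x)=J_x(w_x)+\Pi(w_x)=\min(J_x+\Pi),\qquad\Psi(x_0)=\hat J_{x_0}(w).$$
Define
$$
X_*=\{x:\Psi(x)\le\Psi(x_0)\},\qquad A=\{x\in X_*:|w_x-\bar w|\le\eta^2\},
$$
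and write $\hat q=(q_0+3M\eta,\,q)$. Then $|q_0|\le5M$ and $|q|\le1$.

We verify (\ref{eq:DP}) for $x\in A$. The first coordinate of $w_x$ is at most $1-\eta$, so more than $1/\e_j$ steps remain at $w_{j,x}$ for large $j$. Start from a state attaining $J_{j,x}(w_{j,x})$, and let Player 1 play optimally. Then $J_j$ is a supermartingale along the play. For a stopping time $\tau\le1/\e_j$, put $\xi=T_j^{-1}\sum_{t<\tau}(1,\ell^1(t))$. We obtain
$$
\Psi_j(x)\ge E\big[\Psi_j([z(\tau)])+\Pi(w_{j,x})-\Pi(w_{j,x}+\xi)\big].
$$
Since $|\xi|\le M\tau/T_j\to0$ uniformly, for large $j$ we have
$$
\Pi(w_{j,x})-\Pi(w_{j,x}+\xi)=\hat q\cdot\xi-\frac{2(w_{j,x}-\bar w)\cdot\xi+|\xi|^2}{\eta}\ge\hat q\cdot\xi-\frac{3M\eta\tau}{T_j}.
$$
Multiplication by $\e_jT_j$ gives (\ref{eq:DP}).

\medskip\noindent
\textbf{Part III: The strategy in $\G^2$.} Take any admissible sequence for $\G^2$, with terms $(\e,T)$, and put $w(t)=T^{-1}\sum_{t'<t}(1,\ell^2(t'))$. The play is divided into \emph{epochs}. Each epoch starts at a time $t$ with $w(t)\in W$, and with a point $x_0\in X$ within $\kappa$ of $z(t)$. For the first epoch, $t=0$ and $x_0=z_0$.

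Player 1 chooses $w\in W_0$ within $\zeta$ of $w(t)$, and follows Proposition \ref{prop:transfer} with the data constructed for $(x_0,w)$. Call the epoch \emph{successful} if (i)--(iii) hold. After a successful epoch, the next one starts with the point $x=x_\tau$, provided that $w(t+\tau)\in W$. In all other cases Player 1 continues arbitrarily.

Consider a successful epoch, and put $\xi=w(t+\tau)-w(t)$. Its first coordinate is $\xi_0=\tau/T\le2s_0$, so $w+\xi$ and $w(t)+\xi$ lie in the strip. Testing the minimum defining $\hat J_x(w+\xi)$ at $w_x$ gives
\begin{align*}
\hat J_x(w+\xi)&\le\Psi(x)-\frac{|w_x-\bar w|^2}{2\eta}+\hat q\cdot\xi+\frac{(\bar w-w_x)\cdot\xi}{\eta}+\frac{|\xi|^2}{2\eta}\\
&\le\hat J_{x_0}(w)+\hat q\cdot\xi-\frac{|w_x-\bar w|^2}{4\eta}+\frac{2|\xi|^2}{\eta}.
\end{align*}
By (iii), $\hat q\cdot\xi\le(\beta+9M\eta)\xi_0+\zeta$. By the choice of $s_0$, $2|\xi|^2/\eta\le\eta\xi_0$. Replacing $w$ by $w(t)$ on both sides costs at most $4M\zeta$. So the errors involving $\zeta$ total at most $5M\zeta$.

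If $x\in A$, then $\xi_0\ge s_0$ by (ii), and $5M\zeta\le\eta\xi_0$. If $x\notin A$, then $|w_x-\bar w|^2/(4\eta)>\eta^3/4$, while $5M\zeta\le5\eta^3/32$. In both cases,
\begin{equation}\label{eq:epoch}
\hat J_x(w(t+\tau))\le\hat J_{x_0}(w(t))+(\beta+11M\eta)\frac\tau T-\frac{\eta^3}{12}\,1_{\{x\notin A\}} .
\end{equation}

At most $1/s_0$ successful epochs end with $x\in A$. The functions $\hat J_x$ are bounded on $\{|m|\le M\}$, so (\ref{eq:epoch}) also bounds the number of the other successful epochs, independently of $\e$. Only finitely many pairs $(x_0,w)$ occur. Hence all epochs are successful with probability tending to one, uniformly over the strategies of Player 2.

On this event, let the last epoch end at time $t$ with the point $x$. Summing (\ref{eq:epoch}) gives
$$\hat J_x(w(t))\le F^-+\beta+12M\eta .$$
Since $w(t)\notin W$, we have $t/T>1-4M\eta$, and so $|w(T)-w(t)|\le4M^2\eta$. By (\ref{eq:env}),
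$$
G_0\Big(\int\ell^2\,d\chi^T\Big)=J_x(w(T))\le\hat J_x(w(t))+10M^3\eta\le F^-+\beta+22M^3\eta .
$$
As $\eta$ can be taken arbitrarily small, Player 1 secures $F^-+\beta$. $\ \Box$

\end{document}
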